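\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Flexible-step MPC and the Optimal Gain Exponent for Unknown Linear Time-Invariant Systems of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much disturbance attenuation is lost when a linear time-invariant discrete-time system with measured state is unknown. The number $n$ of states, the number of inputs, and a bound $L>1$ on the system matrices are fixed. The only further prior knowledge is that some linear state feedback achieves an $\ell_p$-gain of at most $\gamma$ from the disturbance to the state and input. For every $p\in[1,\infty]$, we prove that the best gain that a single deterministic controller can guarantee is $\gamma^{2-1/n+o(1)}$ as $\gamma\to\infty$. The upper bound comes from a flexible-step model predictive control algorithm, which applies a short exciting sequence only when no model explains the data within the current disturbance budget. Without excitation, the algorithm still achieves every exponent above two. The lower bound already holds for two candidate systems. A weighted version of the algorithm gives exponential input-to-state stability with respect to process and measurement noise.
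\end{abstract}

\section{Introduction}\label{sec:1}
A controller for an unknown system has to learn while it acts, and its early mistakes can cause a large transient. This tension is the subject of dual control \cite{Feldbaum}. It is most pronounced for systems that are close to being unstabilizable. Such systems are hard to learn to stabilize \cite{Zeng}, but they are also expensive to control with a perfect model. In this paper, we separate the two difficulties. Suppose that knowledge of a linear time-invariant (LTI) system would allow for a disturbance gain $\gamma$. Which gain can be guaranteed without that knowledge?

Finite gains for unknown systems are the goal of \emph{minimax adaptive control}. Their existence is studied in \cite{Cusumano}, first-order systems in \cite{MegretskiRantzer}, \cite{Vinnicombe}, and finite sets of models in \cite{Rantzer21}. Recent sharp or explicit results need special structure. The exact minimax peak in \cite{Ho26} concerns a scalar system with known input gain. The randomized dual controller in \cite{Rantzer26} assumes a single input, a known state matrix, and a common Lyapunov function.

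Larger classes are treated in the literature on \emph{online learning}. For controllable systems, the start-up cost in \cite{ChenHazan} contains a power of a controllability constant whose exponent grows with the number of inputs. That paper also shows that a cost exponential in the state dimension $n$ is unavoidable. For fully actuated systems, the $\ell_2$-gain in \cite{Ghai} is at most $(Ln/\sigma)^{O(n)}$, where $L$ bounds the system matrices and $\sigma$ bounds the singular values of the input matrix from below. With a known model, the gain is $O(L/\sigma)$. Methods based on chasing consistent models \cite{Ho21}, \cite{Yu} dispense with an identification phase. To our knowledge, none of these works determines the growth of the optimal adaptive gain with $\gamma$, or bounds it for all stabilizable systems by a power of $\gamma$ with a dimension-independent exponent.

Our starting point is the work of Pietschner, Ebenbauer, Gharesifard, and Suttner \cite{Source}, who extend \emph{flexible-step} model predictive control (MPC) \cite{Furnsinn} to unknown LTI systems. To avoid harmful exploration, they follow the optimal plan of a data-consistent model for a variable number of steps and excite the system only in case of infeasibility. They prove convergence for noise-free data. The size of the transient and the effect of noise are examined in simulations, and a robustness analysis is left open.

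\emph{Contributions:}
We fix the dimensions and a bound $L>1$ on the system matrices, and assume that the state is measured. Let $\Gamma(\gamma)$ be the best $\ell_p$-gain of one deterministic controller on all systems for which some linear state feedback has gain at most $\gamma$. The controller knows $\gamma$. We prove that
\[
\Gamma(\gamma)\ =\ \gamma^{\,2-1/n+o(1)}\qquad(\gamma\to\infty)
\]
for every number of inputs and every $p\in[1,\infty]$. In particular, up to a factor independent of $\gamma$, not knowing the model at most squares the gain. The upper bound uses a modification of the scheme in \cite{Source} and requires neither controllability nor a bound on the disturbance. A direct analysis of such a scheme loses a factor $\gamma$ at every change of the model. Our key lemma replaces this factor by a constant, at the expense of an additive term, no matter how long the plan of a wrong model is followed. We also show that excitation can improve the exponent by at most $1/n$, and we obtain exponential input-to-state stability under measurement noise.

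Section~\ref{sec:2} states the problem. Section~\ref{sec:3} introduces a cost-to-go seminorm for a known system. The algorithm and the upper bound are the content of Section~\ref{sec:4}, and the lower bound follows in Section~\ref{sec:5}. We conclude in Section~\ref{sec:6}.

\section{Problem statement and main components}\label{sec:2}
Fix integers $n,m\geq1$, a real number $L>1$, and $p\in[1,\infty]$. We study the system
\begin{equation}\label{eq:sys}
x(t+1)\ =\ Ax(t)+Bu(t)+w(t+1)
\end{equation}
with state $x(t)\in\mathbb{R}^n$, input $u(t)\in\mathbb{R}^m$, and an arbitrary disturbance $w$. The initial state is counted as a disturbance by setting $w(0):=x(0)$. We abbreviate $P:=[A\ \,B]$ and $z:=(x,u)$.

\emph{Notation:}
We write $[i:k]$ for the set of integers from $i$ to $k$, and $e_i$ for standard basis vectors. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. Signals are defined on $\mathbb{N}=\{0,1,\ldots\}$ and vanish at negative times. The $\ell_p$-norm of $t\mapsto|z(t)|$ is $\|z\|$, and $\|z\|_t$ is the norm of the restriction of $z$ to $[0:t]$. Restrictions are extended by zero. The delay operator is $(Sz)(t):=z(t-1)$. The \emph{residual} of $z$ with respect to $P$ is
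\[
R_Pz\ :=\ x-PSz,
\]
so that \eqref{eq:sys} reads $R_Pz=w$. The letter $c$ denotes positive constants that may change from one occurrence to the next. They depend only on $n$, $m$, $L$, $p$, and, where it appears, on the parameter $\delta$. They never depend on $\gamma$, on the system, or on time. \hfill$\bullet$

\begin{definition}\label{def:class}
For $\gamma\geq1$, let $\cP_\gamma$ be the set of all $P=[A\ \,B]$ with $|P|\leq L$ for which there is a matrix $K$ such that $A+BK$ is Schur stable and \eqref{eq:sys} with $u=Kx$ satisfies $\|z\|\leq\gamma\|w\|$ for every $w\in\ell_p$. \hfill$\bullet$
\end{definition}

Every stabilizable $P$ with $|P|\leq L$ lies in $\cP_\gamma$ for large $\gamma$. For $p=2$, the infimum of these $\gamma$ is the optimal state-feedback $H_\infty$ level. For each $P\in\cP_\gamma$, we fix a gain $K_P$ as in Definition~\ref{def:class} and denote the causal closed-loop map $w\mapsto z$ by $H_P$. Then $R_PH_Pw=w$ and $\|H_Pw\|\leq\gamma\|w\|$. Taking a pulse for $w$ gives
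\begin{equation}\label{eq:KF}
|K_P(A+BK_P)^k|\ \leq\ \gamma\qquad\text{for all }k\in\mathbb{N}.
\end{equation}

By a \emph{controller}, we mean any deterministic rule that computes $u(t)$ from $x(0),\ldots,x(t)$.
\begin{definition}
The \emph{optimal adaptive gain} $\Gamma(\gamma)$ is the infimum of all $g$ for which a single controller ensures $\|z\|_t\leq g\|w\|_t$ for every $P\in\cP_\gamma$, every $w$, and every $t$. \hfill$\bullet$
\end{definition}

Our controller uses prediction models $\hat P=[\hat A\ \,\hat B]\in\cP_\gamma$ in the optimal control problem
\begin{align*}
\mathrm{OCP}(\hat P,x_0)\colon\quad&\text{minimize }\ \textstyle\sum_{k=0}^\infty|\bar z(k)|^2\\
&\text{subject to }\ \bar x(k+1)=\hat P\bar z(k),\ \ \bar x(0)=x_0,
\end{align*}
where $\bar z=(\bar x,\bar u)$. Its solution is the linear-quadratic regulator $\bar u=\bar K\bar x$, and $\bar F:=\hat A+\hat B\bar K$ is Schur stable. A solution of $\mathrm{OCP}(\hat P,x(\tau))$ is implemented as in tube MPC \cite{Mayne}, namely by
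\begin{equation}\label{eq:law}
u(s)\ =\ \bar u(s-\tau)+K_{\hat P}\big(x(s)-\bar x(s-\tau)\big).
\end{equation}
If \eqref{eq:law} holds for all $s\in[\tau:t]$, then, for these $s$,
\begin{equation}\label{eq:tube}
z(s)\ =\ \bar z(s-\tau)+(H_{\hat P}\,\omega)(s),
\end{equation}
where $\omega$ is the restriction of $R_{\hat P}z$ to $[\tau+1:t]$. This identity is valid whichever system generates the data.

\section{A cost-to-go seminorm for known LTI systems}\label{sec:3}
The size of a state says little about the effort needed to remove it: the two can differ by a factor of order $\gamma$. We therefore measure a history by the cost of its cheapest continuation. For $P\in\cP_\gamma$, define
\[
V_P(z,t)\ :=\ \inf_{z'}\big(\|z'\|+\gamma\|R_Pz'\|\big),
\]
where $z'$ ranges over all signals in $\ell_p$ that agree with $z$ on $[0:t]$. This is a seminorm in $z$. It is nondecreasing in $t$ and vanishes for $t<0$. Moreover,
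\begin{gather}
\|z\|_t\ \leq\ V_P(z,t)\ \leq\ c\gamma\|z\|_t,\label{eq:crude}\\
V_P(S^kz,t)\ \leq\ V_P(z,t-k)\quad\text{for }k\in\mathbb{N},\label{eq:shift}
\end{gather}
as one sees by continuing $z$ by zero and by delaying a continuation, respectively.

\begin{lemma}\label{lem:V}
Let $P=[A\ \,B]\in\cP_\gamma$, let $z$ be a signal, and let $t\in\mathbb{N}$.
\begin{enumerate}[label=(\alph*),leftmargin=0.6cm]
\item Suppose that $z'\in\ell_p$ agrees with $z$ on $[0:t]$ and that $R_Pz'=d+\sum_{i=0}^{n-1}A^iB\mu_i$, where $d,\mu_i\in\ell_p$ and the $\mu_i$ vanish on $[0:t]$. Then
\[
V_P(z,t)\leq\|z'\|+\gamma\|d\|+c\textstyle\sum_i\|\mu_i\|.
\]
\item We have
\[
V_P(z,t)\leq c\big(V_P(z,t-1)+\gamma|(R_Pz)(t)|+|u(t)|\big).
\]
\item The solution $\bar z$ of $\mathrm{OCP}(P,x(t))$ satisfies
\[
\|\bar z\|\leq c\big(V_P(z,t-1)+\gamma|(R_Pz)(t)|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i\in[0:n-1]$. The Cayley--Hamilton theorem gives $A^{n+i}=\sum_{j=0}^{n-1}a_jA^{n-1-j}$ with $|a_j|\leq c$. For $b\in\mathbb{R}^m$, the inputs $-a_0b,\ldots,-a_{n-1}b$ therefore steer the state $A^iBb$ to the origin. By superposition, there is a causal linear map $Q_i$ with $R_PQ_i\mu=A^iB\mu$ and $\|Q_i\mu\|\leq c\|\mu\|$. The continuation $z'-\sum_iQ_i\mu_i$ proves (a).

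Next, let $z'\in\ell_p$ agree with $z$ on $[0:t-1]$. Let $d$ be zero before $t$, equal to $R_Pz-R_Pz'$ at $t$, and equal to $-R_Pz'$ after $t$. Then $z'':=z'+H_Pd$ agrees with $z$ on $[0:t-1]$, has the state $x(t)$ at time $t$, and has zero residual after $t$. Furthermore,
\[
\|z''\|+\gamma\|R_Pz''\|\leq3\big(\|z'\|+\gamma\|R_Pz'\|+\gamma|(R_Pz)(t)|\big).
\]
Let $\mu$ be the pulse at time $t$ with value $u(t)-u''(t)$. Adding $(0,\mu)+Q_0S\mu$ to $z''$ does not change the residual and produces a signal that agrees with $z$ on $[0:t]$. This proves (b). Finally, Lemma~\ref{lem:LQ} in the Appendix, applied to $z''$ from time $t$ on, gives $\|\bar z\|\leq c\|z''\|$ and hence (c).
\end{proof}

Part (a) says that disturbances of the form $A^iB\mu$ do not incur the factor $\gamma$, however weakly the system is controllable.

\section{Flexible-step MPC for unknown LTI systems}\label{sec:4}
We now assume only that \eqref{eq:sys} belongs to $\cP_\gamma$. Fix $\delta\in(0,1/4]$ and set $\Lambda:=\gamma^\delta$.

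\subsection{Estimates and exciting inputs}
For a \emph{disturbance budget} $q\geq0$, the set of admissible estimates at time $t$ is
\[
\cE(t,q)\ :=\ \{P\in\cP_\gamma\ :\ \|R_Pz\|_t\leq q\}.
\]
It is available as soon as $x(t)$ has been measured. It shrinks with $t$ and grows with $q$.

For exploration, we take the pulse sequence from \cite[Example~2]{Source}. Let $T:=(m+1)(n+1)-1$. For $k\in[0:T-1]$, put $v_k:=e_i$ if $k=i(n+1)-1$ with $i\in[1:m]$, and $v_k:=0$ otherwise. This sequence need not identify the system, but it identifies the matrices $A^iB$ that occur in Lemma~\ref{lem:V}(a).

\begin{lemma}\label{lem:PE}
There is a constant $c_1=c_1(n,m,L)$ with the following property. If $\sigma>0$, if $u(\tau+k)=\sigma v_k$ for all $k\in[0:T-1]$, and if $P,\hat P\in\cE(\tau+T,\rho)$, then
\[
|\hat A^i\hat B-A^iB|\ \leq\ c_1\rho/\sigma\qquad\text{for }i\in[0:n-1].
\]
\end{lemma}
\begin{proof}
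Write $\hat P-P=[\Delta_A\ \,\Delta_B]$. Let $x^\circ$ be the disturbance-free response of $P$ to the inputs $\sigma v_k$ from the state $x(\tau)$. Then $|x^\circ(k)-x(\tau+k)|\leq c\rho$ for $k\leq T$. Since $(\hat P-P)Sz=R_Pz-R_{\hat P}z$, the sequence
\[
y(k)\ :=\ \Delta_Ax^\circ(k)+\sigma\Delta_Bv_k,\qquad k\in[0:T-1],
\]
is bounded by $c\rho$. It is the sum of the free response $\Delta_AA^kx(\tau)$ and the responses to the $m$ pulses.

By Cayley--Hamilton, a sequence $\Delta_AA^kb$ that is bounded by $c\rho$ for $k<n$ is also bounded by $c\rho$, with a larger constant, for $k\leq T$. Thus, the first $n$ values of $y$ bound the free response throughout the experiment. The next $n+1$ values then bound $\sigma\Delta_Be_1$ and $\sigma\Delta_AA^kBe_1$ for $k<n$, and hence the response to the first pulse throughout the experiment. Repeating this for each pulse shows that $|\Delta_B|$ and $|\Delta_AA^kB|$, $k<n$, are at most $c\rho/\sigma$. Now use $\hat A^i\hat B-A^iB=\hat A^i\Delta_B+\sum_{k=0}^{i-1}\hat A^{i-1-k}\Delta_AA^kB$.
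\end{proof}

\subsection{Following the plan of a wrong model}
The next lemma is the core of the paper. In contrast to \eqref{eq:crude}, the coefficient of $\|z\|_t$ does not involve $\gamma$. No constant depends on the number $t-\tau+1$ of implemented steps.

\begin{lemma}\label{lem:key}
Let $\tau\leq t$ and $0<\theta\leq\rho$, and let $\hat P\in\cE(t,\theta)$ and $P\in\cE(t,\rho)$. Suppose that \eqref{eq:law} holds on $[\tau:t]$. Then
\begin{equation}\label{eq:key}
V_P(z,t)\leq c\big(V_P(z,\tau-1)+\|z\|_t+\gamma^{\alpha+\delta}\rho\big)
\end{equation}
with $\alpha=2$. If, in addition,
\begin{equation}\label{eq:markov}
|\hat A^i\hat B-A^iB|\leq\frac{c_1\rho}{\gamma\theta}\qquad\text{for }i\in[0:n-1],
\end{equation}
then \eqref{eq:key} holds with $\alpha=2-1/n$.
\end{lemma}
\begin{proof}
If $t-\tau\leq2n$, apply Lemma~\ref{lem:V}(b) at most $2n+1$ times. Otherwise, let $N_0:=\lfloor(t-\tau)/(2n+1)\rfloor\geq1$. We will remove the plan from $z$ by a filter, fade out what remains, and then undo the filter.

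\emph{Step 1: The filters.}
Put $F:=\hat A+\hat BK_{\hat P}$. For an integer $N\geq1$, let $f_N$ be the operator obtained by substituting $S$ for $\zeta$ in the scalar polynomial
\[
\det(I-\zeta^N\bar F^N)\,\det(I-\zeta^NF^N).
\]
Annihilating polynomials of this kind are classical in the power sum method \cite{Turan}. Since $\bar F$ and $F$ are Schur stable, $f_N=\sum_{i=0}^{2n}a_iS^{iN}$ with $a_0=1$ and $\sum_i|a_i|\leq4^n$. By Cayley--Hamilton,
\begin{equation}\label{eq:CH}
\textstyle\sum_ia_i\bar F^{k-iN}=\sum_ia_iF^{k-iN}=0\quad\text{for }k\geq2nN.
\end{equation}
The filters commute with each other and with $R_P$. For every state-input signal $y$ and every time $s$, \eqref{eq:shift} implies
\begin{align}
V_P(f_Ny,s)&\leq4^nV_P(y,s),\label{eq:fwd}\\
V_P(y,s)&\leq V_P(f_Ny,s)+4^nV_P(y,s-N).\label{eq:back}
\end{align}

\emph{Step 2: The filtered state.}
Let $1\leq N\leq N_0$. We claim that, on $[\tau+2nN:t]$, we can write $f_Nx=d+\sum_{i=0}^{n-1}A^iB\mu_i$ with
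\begin{equation}\label{eq:split}
\gamma\|d\|+\textstyle\sum_i\|\mu_i\|\ \leq\ c\,\min\{\gamma^2,\gamma^\alpha N\}\,\rho.
\end{equation}
Let $\tilde x$ be the state component of $H_{\hat P}\omega$ in \eqref{eq:tube}, where $\|\omega\|\leq\theta$. Since $\bar x(k)=\bar F^kx(\tau)$, equation \eqref{eq:CH} gives $f_Nx=f_N\tilde x$ on the stated interval. The choice $d:=f_N\tilde x$, $\mu_i:=0$ makes the left side of \eqref{eq:split} at most $4^n\gamma^2\theta$. This settles the case $\alpha=2$.

Now assume \eqref{eq:markov}. By \eqref{eq:CH}, the impulse response of $\omega\mapsto f_N\tilde x$ vanishes from time $2nN$ on. Each earlier value is a combination of powers $F^k$, $k<2nN$, whose coefficients have absolute sum at most $4^n$. Reduce $\zeta^k$ modulo the characteristic polynomial of $F$. The Newton coefficients of the remainder are divided differences of $\zeta^k$ of orders $j<n$ at points of the unit disk, so their moduli are at most $\binom{k}{j}$. Hence $F^k$ is a real combination of $I,\ldots,F^{n-1}$ with coefficients bounded by $cN^{n-1}$. It follows that
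\[
f_N\tilde x=\textstyle\sum_{l=0}^{n-1}F^l\omega_l\quad\text{with}\quad\|\omega_l\|\leq cN^n\theta.
\]
For $l<n$, a telescoping sum gives
\begin{align*}
F^l\ =\ &\Big[\hat A^l+\textstyle\sum_{i=0}^{l-1}(\hat A^i\hat B-A^iB)K_{\hat P}F^{l-1-i}\Big]\\
&+\textstyle\sum_{i=0}^{l-1}A^iB\,K_{\hat P}F^{l-1-i}.
\end{align*}
By \eqref{eq:KF} and \eqref{eq:markov}, the bracket has norm at most $c\rho/\theta$. Assign its contribution to $d$ and the rest to the $\mu_i$. By \eqref{eq:KF}, the left side of \eqref{eq:split} is then at most $c\gamma N^n\rho$. The better of the two decompositions proves the claim, because
\[
\min\{\gamma^2,\gamma N^n\}\leq(\gamma^2)^{1-1/n}(\gamma N^n)^{1/n}=\gamma^{2-1/n}N.
\]

\emph{Step 3: Fading out.}
Let $1\leq N'\leq N\leq N_0$. Define $\chi(s):=\min\{1,\max\{0,(t-s)/N'\}\}$ for all integers $s$. The finitely supported signal $z':=\chi\cdot f_Nz$ agrees with $f_Nz$ on $[0:t-N']$ and satisfies $\|z'\|\leq4^n\|z\|_t$. Its residual is
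\begin{align*}
(R_Pz')(s)\ =\ &\chi(s-1)\,(f_NR_Pz)(s)\\
&+\big(\chi(s)-\chi(s-1)\big)(f_Nx)(s).
\end{align*}
The first term vanishes after time $t$ and has norm at most $4^n\rho$. The second is the restriction of $-f_Nx/N'$ to $[t-N'+1:t]$, which is a subset of $[\tau+2nN:t]$. Restricting $d$ and the $\mu_i$ accordingly, we obtain from Lemma~\ref{lem:V}(a) that
\begin{equation}\label{eq:fade}
V_P(f_Nz,t-N')\leq c\Big(\|z\|_t+\gamma\rho+\tfrac{\min\{\gamma^2,\gamma^\alpha N\}}{N'}\rho\Big).
\end{equation}

\emph{Step 4: Undoing the filters.}
Let $J:=\lceil1/\delta\rceil$ and
\[
N_j:=\min\{N_0,\lceil\gamma^{1-j\delta}\rceil\}\qquad\text{for }j\in[1:J].
\]
Then $N_0\geq N_1\geq\cdots\geq N_J=1$. For $j\geq2$, we have $N_{j-1}\leq2\gamma^\delta N_j$. For $j=1$, either $N_1=N_0$ or $\gamma^2/N_1\leq\gamma^{1+\delta}$. Put $U:=\|z\|_t+\gamma^{\alpha+\delta}\rho$. Since $\alpha\geq1$, \eqref{eq:fade} gives
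\[
V_P(f_{N_{j-1}}z,t-N_j)\leq cU,\qquad V_P(f_1z,t-1)\leq cU
\]
for all $j\in[1:J]$. Apply \eqref{eq:back} with $y=f_{N_{j-1}}z$ and $N=N_j$, commute the two filters, and use \eqref{eq:fwd}. The result is
\[
V_P(f_{N_{j-1}}z,t-1)\ \leq\ 4^nV_P(f_{N_j}z,t-1)+cU.
\]
These $J$ inequalities yield $V_P(f_{N_0}z,t-1)\leq cU$. By \eqref{eq:back}, we thus have $V_P(z,s)\leq cU+4^nV_P(z,s-N_0)$ for every $s\leq t-1$. Since $(4n+2)N_0>t-\tau$, iterating this $4n+2$ times gives $V_P(z,t-1)\leq c\,(V_P(z,\tau-1)+U)$. One application of Lemma~\ref{lem:V}(b) completes the proof.
\end{proof}

\subsection{Proposed algorithm and main result}
As in \cite{Source}, a feasibility test decides between exploitation and exploration. Here, the test concerns the disturbance budget, and a plan is followed until its model exceeds that budget by the factor $\Lambda$. Switching with such a margin is a form of hysteresis \cite{Morse}. Restarting exploration with a larger budget appears in \cite{Ghai}.

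\begin{algorithm}[flexible-step MPC with a budget]\label{algo}$ $
\begin{enumerate}[nolistsep,leftmargin=0.8cm]
\item[0:] Apply $u=0$ until the measured state $x(t)$ is nonzero. Set $q:=0$.
\item[1:] If $\cE(t,q)=\emptyset$, go to 3.1. Otherwise, go to 2.1.
\item[2.1:] Pick any $\hat P\in\cE(t,q)$, set $\tau:=t$, and solve $\mathrm{OCP}(\hat P,x(\tau))$.
\item[2.2:] Apply the input \eqref{eq:law} with $s=t$. Increment $t$ and measure $x(t)$.
\item[2.3:] If $\hat P\in\cE(t,\Lambda q)$, go to 2.2. Otherwise, go to 1.
\item[3.1:] Set $q:=\Lambda\inf_{P\in\cP_\gamma}\|R_Pz\|_t$ and $k:=0$.
\item[3.2:] Apply $u(t):=\gamma\Lambda q\,v_k$. Increment $k$ and $t$, and measure $x(t)$.
\item[3.3:] If $k<T$ and $\cE(t,q)\neq\emptyset$, go to 3.2. Otherwise, go to 1.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are constants $c$ and $\gamma_0>1$, depending only on $n,m,L,p,\delta$, such that the following holds for $\gamma\geq\gamma_0$. For every system \eqref{eq:sys} in $\cP_\gamma$, every $w$, and every $t$, Algorithm~\ref{algo} ensures
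\begin{equation}\label{eq:main}
\|z\|_t\ \leq\ c\,\gamma^{\alpha+3\delta}\,\|w\|_t
\end{equation}
with $\alpha=2-1/n$. If the input in line 3.2 is replaced by zero, then \eqref{eq:main} holds with $\alpha=2$.
\end{theorem}
\begin{proof}
All signals vanish until the first nonzero state, so we may assume that $x(0)\neq0$. An \emph{iteration} is the period between two visits of line 1, and it may last forever. We say that it has \emph{type 2} or \emph{type 3} according to the lines that are executed. The first iteration has type 3. Line 3.1 makes $q$ positive and $\cE(t,q)$ nonempty, and each later execution of this line multiplies $q$ by at least $\Lambda$. If an excitation is interrupted, the next iteration has type 3 again. Hence every iteration of type 2 is preceded by a complete excitation with the same budget.

Let $q(t)$ be the budget in force when $u(t)$ is applied. The true system has residual $w$, so $q(t)\leq\Lambda\|w\|_t$. We will show that, for sufficiently large $\gamma$, the hypothesis
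\begin{equation}\label{eq:IH}
\|z\|_s\leq\gamma^3q(s)\qquad\text{for all }s\in[0:t-1]
\end{equation}
implies
\begin{equation}\label{eq:goal}
\|z\|_t\leq c\,\gamma^{\alpha+2\delta}q(t).
\end{equation}
Since $\alpha+2\delta\leq5/2$, we can then enlarge $\gamma_0$ so that $c\gamma^{\alpha+2\delta}\leq\gamma^3$. Induction gives \eqref{eq:goal} for all $t$, and \eqref{eq:main} follows.

Assume \eqref{eq:IH}, and put $q:=q(t)$ and $q_-:=q/\gamma^5$. Let $\tau_0$ be the first time with $q(\tau_0)\geq q_-$. An iteration of type 3 starts at $\tau_0$. Let $\tau_0<\cdots<\tau_k$ be all starting times of iterations in $[\tau_0:t]$, and let $q_i:=q(\tau_i)\in[q_-,q]$.

\emph{Step 1: We show that $k\leq c$.}
At most $1+5/\delta$ of these iterations have type 3. It remains to count the indices $i<k$ for which iterations $i$ and $i+1$ both have type 2. We use a volume argument, analogous to the determinant count in \cite{Abbasi}. On the space of $n\times(n+m)$ matrices, of dimension $D:=n(n+m)$, consider the norms
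\[
\nu_i(\Delta):=\max\{q_-|\Delta|,\ \|\Delta z\|_{\tau_i-1}\}
\]
and their unit balls $\cB_0\supseteq\cdots\supseteq\cB_k$. By \eqref{eq:IH}, $\nu_k\leq\gamma^8\nu_0$, and so $\vol\cB_0\leq\gamma^{8D}\vol\cB_k$.

Let $i$ be an index as above, and let $\Delta$ be the difference of the two prediction models. Both models belong to $\cE(\tau_i,q_i)$. The new one belongs to $\cE(\tau_{i+1},q_i)$, whereas the old one does not belong to $\cE(\tau_{i+1},\Lambda q_i)$. Therefore,
\[
\nu_i(\Delta)\leq2Lq_i,\qquad\nu_{i+1}(\Delta)\geq(\Lambda-1)q_i.
\]
For integers $0\leq j\leq(\Lambda-1)/(4L)$, the sets $j\Delta/\nu_{i+1}(\Delta)+\frac12\cB_{i+1}$ lie in $\cB_i$ and have disjoint interiors. If $\gamma_0$ is large enough, this gives
\[
\frac{\vol\cB_i}{\vol\cB_{i+1}}\ \geq\ \frac{\Lambda-1}{2^{D+2}L}\ \geq\ \gamma^{\delta/2}.
\]
Thus, there are at most $16D/\delta$ such indices, and $k\leq16D/\delta+2(1+5/\delta)$.

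\emph{Step 2: Growth during one iteration.}
Define
\[
\beta_i:=\sup\{V_P(z,\tau_i-1)\ :\ P\in\cE(\tau_i-1,q)\}.
\]
By \eqref{eq:crude}, \eqref{eq:IH}, and the choice of $\tau_0$, we have $\beta_0\leq c\gamma^4q_-\leq cq$. Let $s\leq t$ be a time at which iteration $i$ applies an input. We claim that
\begin{align}
\|z\|_s&\leq c\,(\beta_i+\gamma\Lambda q),\label{eq:amp}\\
V_P(z,s)&\leq c\,(\beta_i+\gamma^{\alpha+\delta}\Lambda q)\quad\text{for all }P\in\cE(s,q).\label{eq:rec}
\end{align}

If the iteration has type 3, then at most $T$ applications of Lemma~\ref{lem:V}(b) give $V_P(z,s)\leq c(\beta_i+\gamma\Lambda q)$ for every $P\in\cE(s,q)$. This proves \eqref{eq:rec}. It also proves \eqref{eq:amp}, by \eqref{eq:crude}, because lines 3.1 and 3.3 ensure that $\cE(s,q)$ is nonempty.

If the iteration has type 2, then its model $\hat P$ lies in $\cE(\tau_i,q_i)$ and in $\cE(s,\Lambda q_i)$. In particular, $\|z\|_{\tau_i-1}\leq V_{\hat P}(z,\tau_i-1)\leq\beta_i$. Lemma~\ref{lem:V}(c) gives $\|\bar z\|\leq c(\beta_i+\gamma q)$, and \eqref{eq:amp} follows from \eqref{eq:tube}. To obtain \eqref{eq:rec}, apply Lemma~\ref{lem:key} on $[\tau_i:s]$ with $\theta:=\Lambda q_i$ and $\rho:=\Lambda q$, and insert \eqref{eq:amp}. When the pulses are used, the preceding complete excitation had amplitude $\gamma\theta$, so Lemma~\ref{lem:PE} provides \eqref{eq:markov}. Otherwise, we use the case $\alpha=2$.

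\emph{Step 3: Conclusion.}
For $i<k$, take $s=\tau_{i+1}-1$ in \eqref{eq:rec} to get $\beta_{i+1}\leq c(\beta_i+\gamma^{\alpha+2\delta}q)$. Since $\beta_0\leq cq$ and $k\leq c$, it follows that $\beta_k\leq c\gamma^{\alpha+2\delta}q$. Now \eqref{eq:amp} with $i=k$ and $s=t$ gives \eqref{eq:goal}.
\end{proof}

Exponential weighting turns the gain bound into a stability estimate that includes measurement noise.

\begin{corollary}\label{cor:ISS}
Let $p=\infty$, $\gamma\geq1$, and $\lambda:=1-1/(2\gamma)$. There is a controller that measures only $y=x+\eta$ and ensures
\[
|z(t)|\leq c\,\gamma^{2-1/n+3\delta}\max_{s\in[0:t]}\lambda^{t-s}\big(|w(s)|+|\eta(s)|\big)
\]
for every system in $\cP_\gamma$, all signals $w$ and $\eta$, and all $t$.
\end{corollary}
\begin{proof}
Let $P\in\cP_\gamma$. The response $z'=(x',u')$ of the system $P/\lambda$ under the feedback $K_P$ to a disturbance $w'$ satisfies $z'=H_P(\lambda w'+(1-\lambda)x')$. Hence $\|z'\|_t\leq\gamma\|w'\|_t+\frac12\|z'\|_t$. This closed loop has gain at most $2\gamma$, which also implies that it is Schur stable. Thus, $P/\lambda$ satisfies Definition~\ref{def:class} with the bounds $2L$ and $2\gamma$.

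The signal $\lambda^{-t}(y(t),u(t))$ is a trajectory of $P/\lambda$ with disturbance $\lambda^{-t}(w+\eta-AS\eta)(t)$. Run Algorithm~\ref{algo} on this signal, with the bounds $2L$ and $\max\{2\gamma,\gamma_0\}$, where $\gamma_0$ is the constant for $2L$. Multiplying \eqref{eq:main} by $\lambda^t$ and using $x=y-\eta$ proves the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} does not cover the original algorithm of \cite{Source}, which has a finite horizon, a general cost, and no ancillary feedback. Our constants grow quickly with $n$, $m$, and $1/\delta$. The selection of a model from $\cE(t,q)$ is a nonconvex problem, and we make no claim of computational efficiency. \hfill$\bullet$
\end{remark}

\section{A matching lower bound}\label{sec:5}
We construct a stable chain of $n$ slow states that can imitate, with a very small disturbance, a system with one weakly actuated unstable mode. A controller must fight that mode with large inputs, and it is then charged for these inputs on the stable system. Slow systems and indistinguishable data are also used in \cite{Peregudin} to bound the duration of offline experiments.

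\begin{theorem}\label{thm:lower}
Let $n\geq2$. For every sufficiently large $\gamma$, there are $P_1,P_2\in\cP_\gamma$ with the following property. If a controller produces $z\in\ell_p$ on $P_2$ for every $w\in\ell_p$, then its $\ell_p$-gain on $P_1$ is at least $\gamma^{2-1/n}/c$.
\end{theorem}
\begin{proof}
\emph{Step 1: The systems.}
Let $\kappa:=(L-1)/2$ and $Z:=\sum_{i=1}^{n-1}e_{i+1}e_i^\top$. The pair $(\kappa Z+e_ne_n^\top,e_1)$ is controllable. Hence there is $r\in\mathbb{R}^n$ such that all eigenvalues of $M:=\kappa Z+e_ne_n^\top-e_1r^\top$ equal $-1$. Put
\[
c_0:=\textstyle\sum_{k=0}^{n-1}|M+I|^k,\quad h:=(c_0/\gamma)^{1/n},\quad\varepsilon:=3/\gamma,
\]
where $\gamma$ is so large that $h,\varepsilon<1$. With $W:=\operatorname{diag}(h^{-1},\ldots,h^{-n})$, define
\begin{align*}
A_1&:=I+hWMW^{-1}\\
&\phantom{:}=I+\kappa Z+he_ne_n^\top-e_1\,[\,r_1h\ \cdots\ r_nh^n\,],\\
A_2&:=(1+h)e_ne_n^\top.
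\end{align*}
Define $B$ by $Bu:=\varepsilon u_1e_n$, and let $P_j:=[A_j\ \,B]$. For large $\gamma$, both $|P_1|$ and $|P_2|$ are at most $L$. Since $(M+I)^n=0$,
\[
A_1^t=\sum_{k=0}^{n-1}\binom tk(1-h)^{t-k}h^k\,W(M+I)^kW^{-1}.
\]
We have $\sum_t\binom tk(1-h)^{t-k}h^k=1/h$ and $|W||W^{-1}|=h^{1-n}$. Therefore, $\sum_t|A_1^t|\leq c_0h^{-n}=\gamma$, and $P_1\in\cP_\gamma$ with $K=0$. For $P_2$, take $u_1=-(1+h)x_n/\varepsilon$ and set the other inputs to zero. The closed-loop matrix vanishes, and the gain is at most $1+2/\varepsilon\leq\gamma$. Thus, $P_2\in\cP_\gamma$.

\emph{Step 2: A disturbance for $P_2$.}
Let $\nabla:=I-S$, and let $E$ be the convolution with $\varphi(t):=(1-h)^t$. Then $\|\varphi\|\leq h^{-1/p}$, the operator $E$ has norm at most $1/h$, and $\nabla E=I-hSE$ has norm at most $2$. The scalar signals
\[
y_i:=(\kappa S)^{i-1}\nabla^{n-1-i}E^{n-1}\varphi,\qquad i\in[1:n-1],
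\]
satisfy $\nabla y_{i+1}=\kappa Sy_i$ for $i\leq n-2$, as well as
\begin{equation}\label{eq:y}
\|y_i\|\leq c\,h^{-i-1/p},\qquad\|\nabla y_1\|\leq c\,h^{-1/p}.
\end{equation}
Let $z\in\ell_p$ be the closed-loop trajectory of $P_2$ for $w:=(y_1,\ldots,y_{n-1},\kappa Sy_{n-1})$. Then $x_i=y_i$ for $i<n$, $x_n(0)=0$, and
\begin{equation}\label{eq:xn}
x_n(t+1)=(1+h)x_n(t)+(\varepsilon u_1+\kappa y_{n-1})(t).
\end{equation}
Since $x_n$ is bounded,
\begin{equation}\label{eq:anti}
x_n(t)=-\sum_{k=0}^\infty\frac{(\varepsilon u_1+\kappa y_{n-1})(t+k)}{(1+h)^{k+1}}.
\end{equation}
The generating function of $y_{n-1}$ is $(\kappa\zeta)^{n-2}(1-(1-h)\zeta)^{-n}$. Evaluating it at $\zeta=1/(1+h)$ and using \eqref{eq:anti} at $t=0$ gives
\[
\varepsilon\,\Big|\sum_{k=0}^\infty(1+h)^{-k}u_1(k)\Big|\ \geq\ \kappa^{n-1}(2h)^{-n}.
\]
By H\"older's inequality, the left side is at most $\varepsilon(2/h)^{1-1/p}\|u\|$. Hence $u\neq0$ and
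\begin{equation}\label{eq:u}
h^{-1/p}\ \leq\ c\,h^{n-1}\varepsilon\|u\|.
\end{equation}
Together with \eqref{eq:y}, this shows that $\|y_{n-1}\|\leq c\varepsilon\|u\|$. Then \eqref{eq:anti} implies $\|x_n\|\leq c\varepsilon\|u\|/h$.

\emph{Step 3: The same data for $P_1$.}
Let $w':=R_{P_1}z$. The controller is causal and deterministic, so $z$ is also its closed-loop trajectory on $P_1$ for the disturbance $w'$. The components $2,\ldots,n$ of $w'$ vanish, by the recursion for the $y_i$ and by \eqref{eq:xn}. The first component is $\nabla y_1+\sum_{i=1}^nr_ih^iSx_i$. Using \eqref{eq:y} and \eqref{eq:u}, we obtain
\[
\|w'\|\leq c\big(h^{-1/p}+h^n\|x_n\|\big)\leq c\,h^{n-1}\varepsilon\|u\|.
\]
Since $h^{n-1}\varepsilon\leq c\gamma^{-(2-1/n)}$, the claim follows.
\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}\label{thm:exponent}
Let $n,m\geq1$, $L>1$, and $p\in[1,\infty]$. For every $\delta>0$, there is $c=c(n,m,L,p,\delta)$ such that
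\[
c^{-1}\gamma^{2-1/n}\ \leq\ \Gamma(\gamma)\ \leq\ c\,\gamma^{2-1/n+\delta}\qquad\text{for all }\gamma\geq1.
\]
\end{theorem}
\begin{proof}
The function $\Gamma$ is nondecreasing. It is at least $1$, since $0\in\cP_1$ and $x(0)=w(0)$. It therefore suffices to consider large $\gamma$. The upper bound is Theorem~\ref{thm:upper} with $\min\{\delta/3,1/4\}$ in place of $\delta$. For $n\geq2$, the lower bound is Theorem~\ref{thm:lower}. For $n=1$, the system with $A=1-1/\gamma$ and $B=0$ belongs to $\cP_\gamma$ and has gain at least $\gamma$ under every controller.
\end{proof}

\section{Conclusions}\label{sec:6}
For systems of fixed dimensions with bounded matrices, the lack of a model raises the worst-case disturbance gain from $\gamma$ to $\gamma^{2-1/n+o(1)}$. At the level of this exponent, the whole class $\cP_\gamma$ is no harder than two of its members. Flexible-step MPC with an arbitrary choice among the consistent models comes arbitrarily close to the optimal exponent, and it comes arbitrarily close to the exponent two without excitation. We have not determined whether the $o(1)$ term can be removed, or whether excitation is necessary for exponents below two. The optimal exponent under measurement noise alone and its counterpart for output feedback also remain open.

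\begin{thebibliography}{99}
\bibitem{Feldbaum} A.~A. Feldbaum, ``Dual control theory I,'' \emph{Avtomatika i Telemekhanika}, vol.~21, no.~9, pp. 1240--1249, 1960.
\bibitem{Zeng} X.~Zeng, Z.~Liu, Z.~Du, N.~Ozay, and M.~Sznaier, ``On the hardness of learning to stabilize linear systems,'' in \emph{Proc. CDC}, 2023, pp. 6622--6628.
\bibitem{Cusumano} S.~J. Cusumano and K.~Poolla, ``Adaptive control of uncertain systems: A new approach,'' in \emph{Proc. ACC}, 1988, pp. 355--359.
\bibitem{MegretskiRantzer} A.~Megretski and A.~Rantzer, ``Lower and upper bounds for optimal $\ell_2$ gain nonlinear robust control of first order linear system,'' Institut Mittag-Leffler, Report No.~41, 2002/2003.
\bibitem{Vinnicombe} G.~Vinnicombe, ``Examples and counterexamples in finite $L_2$-gain adaptive control,'' in \emph{Proc. MTNS}, 2004.
\bibitem{Rantzer21} A.~Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' in \emph{Proc. L4DC}, 2021, pp. 893--904.
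\bibitem{Ho26} D.~Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
\bibitem{Rantzer26} A.~Rantzer, ``Minimax optimal dual control -- The single input case,'' arXiv:2604.18550, 2026.
\bibitem{ChenHazan} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. COLT}, 2021, pp. 1114--1143.
\bibitem{Ghai} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.
\bibitem{Ho21} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{Yu} J.~Yu, D.~Ho, and A.~Wierman, ``Online adversarial stabilization of unknown networked systems,'' arXiv:2203.02630, 2022.
\bibitem{Source} M.~Pietschner, C.~Ebenbauer, B.~Gharesifard, and R.~Suttner, ``Flexible-step MPC for unknown linear time-invariant systems,'' arXiv:2510.00961, 2025.
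\bibitem{Furnsinn} A.~F\"urnsinn, C.~Ebenbauer, and B.~Gharesifard, ``Flexible-step model predictive control based on generalized Lyapunov functions,'' \emph{Automatica}, vol. 175, p. 112215, 2025.
\bibitem{Mayne} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp. 219--224, 2005.
\bibitem{Turan} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. New York: Wiley, 1984.
\bibitem{Morse} A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~9, pp. 1343--1354, 1992.
\bibitem{Abbasi} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011, pp. 1--26.
\bibitem{Peregudin} A.~Peregudin and N.~T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.
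\bibitem{BoydDoyle} S.~Boyd and J.~Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~9, no.~1, pp. 1--6, 1987.
\end{thebibliography}

\appendix
Here we show that the quadratic cost in the optimal control problem is suitable for every $p$. We use the following theorem of Boyd and Doyle \cite{BoydDoyle}: for a stable discrete-time LTI system of order at most $n$ with one input and one output, the $\ell_1$-norm of the impulse response is at most $2n+1$ times the $H_\infty$-norm.

\begin{lemma}\label{lem:LQ}
Let $P=[A\ \,B]\in\cP_\gamma$, and let $z\in\ell_p$ satisfy $x(t+1)=Pz(t)$ for all $t\in\mathbb{N}$. Then the solution $\bar z$ of $\mathrm{OCP}(P,x(0))$ satisfies $\|\bar z\|\leq c\|z\|$, where $c$ depends only on $n$ and $m$.
\end{lemma}
\begin{proof}
Let $X$ be the stabilizing solution of the associated Riccati equation, and let $\bar K$ be the optimal gain. To a disturbance-free trajectory $z$, assign the signal
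\[
\xi:=(I+B^\top XB)^{1/2}(u-\bar Kx).
\]
Completion of squares gives
\[
|z(t)|^2=|\xi(t)|^2+x(t)^\top Xx(t)-x(t+1)^\top Xx(t+1).
\]
Polarize this identity and sum over $t$. For two disturbance-free trajectories, with $z$ bounded and $z'$ exponentially decaying, we get
\begin{equation}\label{eq:polar}
\langle z,z'\rangle=\langle\xi,\xi'\rangle+x(0)^\top Xx'(0),
\end{equation}
where $\langle z,z'\rangle:=\sum_tz(t)^\top z'(t)$.

Let $G$ map $\xi'$ to the corresponding trajectory with $x'(0)=0$. This is a stable LTI system of order at most $n$. By \eqref{eq:polar}, it is an isometry on $\ell_2$, so each of its entries has $H_\infty$-norm at most one. By the theorem of Boyd and Doyle and Young's inequality, both $G$ and the adjoint convolution $G^*$ have norm at most $c$ on $\ell_p$. Taking $z'=G\xi'$ in \eqref{eq:polar} for all finitely supported $\xi'$ shows that $\xi=G^*z$. By linearity, $z=\bar z+G\xi$. Hence $\bar z=z-GG^*z$, which proves the lemma.
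\end{proof}
\end{document}
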